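# SHARP ERROR BOUNDS FOR CHESSBOARD ESTIMATES OF WORST-CASE TAIL PROBABILITIES IN CREDIT RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The marginal distributions and correlations of $d$ obligors do not determine the probability of a large portfolio loss. Ghosh and Juneja (2006) showed that linear programs over chessboard distributions converge to its worst-case value, and left open how fine the chessboard must be. We treat marginals with a bounded standardized moment of some order above two, and correlations that remain feasible when divided by $1-\eta$. With $n$ suitably placed cells per obligor, a chessboard program that matches the correlations exactly has *relative* error $O(\log^2 d/(\eta n^2))$, once this bound is below one. The bound is uniform in the default probabilities, the exposures and the loss threshold. For fixed $\eta$, its order in $d$ and $n$ is optimal among grids chosen independently of the correlations. For a fixed number of homogeneous groups of obligors, a linear program of size polynomial in $d$ and $1/(\eta\varepsilon)$ gives the worst case within a factor $1-\varepsilon$.

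## 1 INTRODUCTION

Large losses in a credit portfolio arise when many obligors default together, so their likelihood is governed by the dependence between the obligors. Common models assign each obligor a latent value and join these values by a normal copula (Glasserman and Li 2005) or a $t$-copula (Bassamboo, Juneja, and Zeevi 2008). Models that agree on marginals and correlations can disagree widely in the tail. It is therefore useful to know the largest tail probability consistent with these data.

Ghosh and Juneja (2006) approach this quantity through the chessboard distributions of Ghosh and Henderson (2002). Their linear programs (LPs) match the correlations up to a tolerance, which is $O(n^{-1/2})$ for $n$ cells per obligor and light tails. Their Theorem 3.1 states that the optimal values converge to the worst case. It gives no rate, and they pose the choice of $n$ for a given accuracy as an open question.

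Two features make this question delicate. The probabilities of interest are small, so a useful bound must control the relative error. Also, the set of feasible correlations is thin: even the identity matrix lies within $1/(d-1)$ of its boundary, entry by entry. An argument that pays for each correlation error at the reciprocal of this distance loses a power of $d$. We show that the true cost of the dimension is logarithmic. Section 1.1 states the problem, and Section 1.2 describes our results.

### 1.1 Formal Definition

There are $d\ge2$ obligors. The value $X_i$ of obligor $i$ has distribution $F_i$, standardized to mean 0 and variance 1. Atoms are allowed. The obligor defaults if $X_i\le v_i$, which has probability $p_i\in(0,1)$ and causes a loss $e_i\ge0$. Write $D_i=\mathbf 1\{X_i\le v_i\}$ and $D=(D_1,\dots,D_d)$.

Let $\mathcal F$ be the set of joint laws with marginals $F_i$ and correlation matrix $\Sigma$. We call $\Sigma$ *feasible* if $\mathcal F$ is nonempty. The quantity of interest is

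$$R(u)=\max_{\mu\in\mathcal F}\mu(L>u),\qquad L=\sum_i e_iD_i. \tag{1}$$

Let $Q_i$ be the quantile function of $F_i$. We represent $X_i=Q_i(U_i)$ with $U_i$ uniform on $(0,1)$, so that $D_i=\mathbf 1\{U_i\le p_i\}$.

The possible laws of $U$, the copulas, form a weakly compact set. On this set $P(L>u)$ is continuous, because the hyperplanes $\{U_i=p_i\}$ are null. So is $EX_iX_k$, as one sees by approximating $Q_i$ and $Q_k$ in $L^2$ by continuous functions. In particular the maximum in (1) is attained.

We say that $\Sigma$ has *margin* $\eta\in(0,1)$ if $(\Sigma-\eta I)/(1-\eta)$ is feasible. Every matrix in the interior of the feasible set has a positive margin. For normal marginals, or $t$ marginals with common degrees of freedom, any $\eta\le\lambda_{\min}(\Sigma)$ in $(0,1)$ will do. With these marginals, a factor model whose idiosyncratic variances are all at least $\eta$ has margin $\eta$, however large $d$ is.

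Our rates use the moment condition

$$\|X_i\|_\nu\le m\quad\text{for all } i,\qquad\text{where }\nu>2. \tag{2}$$

### 1.2 Contributions

Our main result, Theorem 3.1, assumes (2) and a margin $\eta$. It provides explicit grids with at most $n$ cells per obligor on which the chessboard LP with exact correlation constraints has a value $R_n(u)$ satisfying

$$(1-\varepsilon_n)R(u)\le R_n(u)\le R(u),\qquad \varepsilon_n=\frac{C_\nu\log^2(dm)}{\eta n^2},$$

whenever $\varepsilon_n<1$. One LP thus brackets the worst case and produces a member of $\mathcal F$ that nearly attains it. Without the two assumptions, we still obtain convergent upper estimates (Corollary 3.2).

The general LP still has up to $n^d$ variables. Section 4 replaces it by one of polynomial size when the number of homogeneous groups is fixed. Section 5 treats other risk measures. Section 6 shows that $\log^2 d/n^2$ is the correct order for grids chosen independently of $\Sigma$. A separate example there shows that the factors $n^{-2}$ and $\eta^{-1}$ cannot be improved by any choice of grids. We do not optimize $C_\nu$.

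We know of no earlier rate for problem (1). Ghosh and Henderson (2002, 2009) study which correlations chessboards can match. Franke and Stolz (2009) give a duality theorem for worst-case value-at-risk under a covariance constraint.

The closest error bounds concern optimal transport without correlation constraints. Alfonsi et al. (2021) obtain first-order rates for Lipschitz costs, and second-order rates for particular two-marginal costs. Neufeld and Xiang (2022) bound the multi-marginal error by a sum over the marginals of Wasserstein errors. These bounds are additive.

Exact matching matters in the tail. De Vecchi, Nendel, and Vanduffel (2026) show that any positive tolerance on a correlation restores the unconstrained worst case at a sufficiently extreme tail level.

## 2 CHESSBOARD DISTRIBUTIONS

A *grid* for obligor $i$ is a finite subset of $[0,1]$ containing $0$, $1/2$, $p_i$ and $1$. It divides $(0,1]$ into *cells* $B_{ij}$. Their lengths and conditional means are

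$$w_{ij}=|B_{ij}|,\qquad \gamma_{ij}=\frac1{w_{ij}}\int_{B_{ij}}Q_i .$$

Let $J=(J_1,\dots,J_d)$ be a vector of cell indices whose law $q$ satisfies

$$q\ge0,\qquad q(J_i=j)=w_{ij}\quad\text{for all }i,j. \tag{3}$$

Given $J$, draw the $U_i$ independently and uniformly from the cells $B_{iJ_i}$. The law of $(Q_i(U_i))_i$ is the *chessboard* defined by $q$. It has marginals $F_i$, and $D$ is a function of $J$. It belongs to $\mathcal F$ exactly when

$$E_q[\gamma_{iJ_i}\gamma_{kJ_k}]=\Sigma_{ik}\quad\text{for all }i<k. \tag{4}$$

### 2.1 Restoring the Covariances

Let $\phi(t)=\operatorname{sgn}(t-1/2)$ and $\beta_i=\int_0^1Q_i\phi=E|X_i-Q_i(1/2)|\in(0,1]$. Fix $0<\beta\le\min_i\beta_i$ and put

$$\kappa=\beta^2/(2d^2).$$

Since $EX_i=0$, we have $E|X_i|\le2E|X_i-x|$ for every $x$. Under (2), Hölder's inequality gives $E|X_i|\ge m^{-\nu/(\nu-2)}$. In that case we take $\beta=\frac12m^{-\nu/(\nu-2)}$, so that $\log(m/\kappa)=O_\nu(\log(dm))$.

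Small correlations can be produced at will by a density of Farlie–Gumbel–Morgenstern type.

**Lemma 2.1** *If $|a_{ik}|\le4\kappa$ for all $i<k$, then on any grids there is a chessboard with correlations $a_{ik}$.*

**Proof:** Give $U$ the density $1+\sum_{i<k}a_{ik}\phi(t_i)\phi(t_k)/(\beta_i\beta_k)$. The sum is at most $(d^2/2)\,4\kappa/\beta^2=1$ in absolute value, so the density is nonnegative. It is constant on products of cells. Since $\int\phi=\int Q_i=0$, its marginals are uniform and $EX_iX_k=a_{ik}$. □

The usual way to turn a law into a chessboard assigns each $U_i$ to the cell containing it. We instead use a random assignment that is almost unbiased, and allow it to overfill the cells slightly.

**Definition 2.2** *A $\delta$-rounding for the grid of obligor $i$ is a rule that draws a random cell index $J_i$ given the uniform variable $U_i$, such that*

1. *$B_{iJ_i}\subseteq(0,p_i]$ if and only if $U_i\le p_i$, almost surely;*
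2. *$(1-\delta)P(J_i=j)\le w_{ij}$ for all $j$;*
3. *$\|E[\gamma_{iJ_i}\mid U_i]-Q_i(U_i)\|_2\le\delta\kappa$.*

The overfilling can be corrected for all $d$ obligors at once, on a single event of probability $\delta$. This is why the next bound does not involve $d$.

**Proposition 2.3** *Suppose $\Sigma$ has margin $\eta$, $0<\delta\le\eta/2$, and every grid admits a $\delta$-rounding. Then for every $\mu\in\mathcal F$ there is a chessboard $\mu'\in\mathcal F$ with*

$$\mu'(D=z)\ge(1-2\delta/\eta)\,\mu(D=z)\quad\text{for all }z\in\{0,1\}^d.$$

**Proof:** *Inflating the correlations.* Let $\mu^+$ have marginals $F_i$ and correlations $\Sigma_{ik}/(1-\eta)$. Put

$$c=(1-\delta)^2,\qquad a=\frac{(1-c)(1-\eta)}{c\eta}.$$

Then $a\ge0$ and

$$c(1-a)=1-(1-c)/\eta\ge1-2\delta/\eta\ge0. \tag{5}$$

So $\tilde\mu=(1-a)\mu+a\mu^+$ is a probability law. Its correlations are $\Sigma_{ik}/c$.

*Rounding.* Draw $U$ from a copula of $\tilde\mu$ and apply the roundings independently given $U$. Call the resulting law of $J$ $q^1$. By property 1, $D$ has the same law under $q^1$ as under $\tilde\mu$.

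Write $E[\gamma_{iJ_i}\mid U]=X_i+r_i$, where $\|r_i\|_2\le\delta\kappa$. Conditional independence gives $E_{q^1}[\gamma_{iJ_i}\gamma_{kJ_k}]=E(X_i+r_i)(X_k+r_k)$ for $i\ne k$. Hence

$$\big|E_{q^1}[\gamma_{iJ_i}\gamma_{kJ_k}]-\Sigma_{ik}/c\big|\le2\delta\kappa+\delta^2\kappa^2,\qquad |E_{q^1}\gamma_{iJ_i}|\le\delta\kappa .$$

*Restoring the marginals.* By property 2,

$$f_i(j)=\big(w_{ij}-(1-\delta)q^1(J_i=j)\big)/\delta$$

is a probability vector. Since $\sum_jw_{ij}\gamma_{ij}=0$, we have $|\sum_jf_i(j)\gamma_{ij}|\le\kappa$. The law

$$q^2=(1-\delta)q^1+\delta\,(f_1\otimes\dots\otimes f_d)$$

satisfies (3). Its correlations are $\Sigma_{ik}/(1-\delta)+\Delta_{ik}$, where

$$|\Delta_{ik}|\le2\delta\kappa+\delta^2\kappa^2+\delta\kappa^2\le4\delta\kappa .$$

*Restoring the correlations.* Lemma 2.1 provides $q^3$ satisfying (3) with correlations $-(1-\delta)\Delta_{ik}/\delta$. Then $q=(1-\delta)q^2+\delta q^3$ satisfies (3) and (4). Finally, $q\ge cq^1$ and $\tilde\mu\ge(1-a)\mu$, so (5) gives the claim. □

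### 2.2 Placing the Grid Points

Every sufficiently fine grid admits a $\delta$-rounding. Indeed, the cell averages of $Q_i$ converge to $Q_i$ in $L^2$, so one can use the cell containing $U_i$. We now show that under (2) the very small bias required in property 3 costs only a logarithmic factor in the number of cells.

We use the following consequence of Beiglböck and Juillet (2016, Proposition 4.4) and Strassen (1965).

> **(BJS)** Let $\alpha_1,\alpha_2$ be finite measures on $\mathbb R$ with finite first moments. If $\int\psi\,d\alpha_1\le\int\psi\,d\alpha_2$ for all nonnegative convex $\psi$, then there is a Markov kernel $T$ with $\alpha_1T\le\alpha_2$ and $\int y\,T(x,dy)=x$ for $\alpha_1$-almost every $x$.

The grid rests on the classical second-order accuracy of piecewise linear approximation to a convex function (see Rote 1992). Here the error must be measured against a weight that vanishes at the endpoints.

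**Proposition 2.4** *Assume (2) and let $0<\delta\le1/2$. Each obligor has a grid with at most $c_\nu\delta^{-1/2}\log(dm)$ cells that admits a $\delta$-rounding. The constant $c_\nu$ depends only on $\nu$, and the grid only on $F_i,p_i,d,\nu,m$ and $\delta$.*

**Proof:** Drop the index $i$. Call $(0,p)$ and $(p,1)$ the *sides*, and let $s=s(t)$ be the distance from $t$ to $\{0,p,1\}$. Set

$$g=\frac14-\frac1{2\nu},\quad \lambda=g\kappa,\quad s_0=\Big(\frac\lambda{2m}\Big)^{1/g},\quad h=\sqrt\delta,\quad \rho(t)=\delta\lambda\,s(t)^{1/2+g}.$$

Note that $1-1/\nu=1/2+2g$. The function $\rho$ is absolutely continuous, vanishes at $0,p,1$, and satisfies

$$\|\rho'\|_2^2\le4\delta^2\lambda^2\int_0^1s^{2g-1}ds=2g\delta^2\kappa^2\le\delta^2\kappa^2/2. \tag{6}$$

Since $Q$ is monotone, Markov's inequality gives $|Q(t)|\le\min\{s^{-1/2},\,ms^{-1/\nu}\}$.

Let $\gamma(t)$ be the mean of $Q$ over the cell containing $t$. On a side $(a,b)$ define

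$$H_-(x)=\int_a^b(x-Q)^+,\qquad H_+(x)=\int_a^b(Q-x)^+,$$

$$G(t)=\int_a^t(\gamma-Q)=\int_t^b(Q-\gamma).$$

We first build a grid such that, for all $t\in(a,b)$ and $x\in[Q(t-),Q(t+)]$,

$$G(t)\le\rho(t)+\delta\min\{H_-(x),H_+(x)\}. \tag{7}$$

The function $G$ is the gap between the convex function $t\mapsto\int_a^tQ$ and its piecewise linear interpolant. It vanishes at grid points and decreases when points are added. So for each $t$ it suffices to verify (7) on a subgrid. On an open cell of length $w$ where $Q$ has oscillation $\omega$, we have $G\le w\omega$.

To *cut at a level* of a monotone function means to add a point at which the function crosses that level, if there is one. Start with the points $0,p/2,p,(1+p)/2,1$, which bound four *halves*. The point $1/2$ is added at the end. Let $k^*$ be the least integer with $2^{-gk^*}\le\delta$, and put $s_k=2^{-k}s_0$. In each half, add the points where $s(t)=s_k$ for $0\le k\le k^*$. There are three kinds of region, some of which may be empty.

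*(i) The region $s<s_{k^*}$.* In each half, leave this as one cell, of length $w$ say. Hölder's inequality gives $|\gamma|\le mw^{-1/\nu}\le ms^{-1/\nu}$. It also bounds the integral of $|Q|$ over an interval of length $s$ by $ms^{1-1/\nu}$. Therefore

$$G(t)\le2ms^{1/2+2g}\le2ms_{k^*}^g\,s^{1/2+g}\le\rho(t).$$

*(ii) The regions $s_k<s<s_{k-1}$, for $1\le k\le k^*$.* In each half this is an interval of length at most $s_k$, on which $|Q|\le ms_k^{-1/\nu}$. Let $N_k=\lceil h^{-1}2^{-gk/2}\rceil$. Divide the interval into $N_k$ equal parts. Also cut at the levels of $Q$ that divide $[-ms_k^{-1/\nu},ms_k^{-1/\nu}]$ into $N_k$ equal parts. Then

$$G(t)\le w\omega\le\frac{2ms_k^{1/2+2g}}{N_k^2}\le2ms_0^g\,\delta s_k^{1/2+g}\le\rho(t).$$

These regions use $O(\sum_kN_k)=O_\nu(h^{-1})$ points in all.

*(iii) The region $s>s_0$.* Put $\zeta=\lambda s_0$, so that $\rho\ge\delta\zeta$ here. Add the points where $s(t)=s_0(1+h)^l$, for $l=0,1,\dots$. Also cut at the levels $\zeta(1+h)^l$ of the two monotone functions $\zeta+H_\pm(Q(t))$. In this region both take values in $[\zeta,3/s_0]$, so we add $O_\nu(h^{-1}\log(m/\kappa))$ points.

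Consider a resulting cell $(t_0,t_1)$, and put $x_0=Q(t_0+)$ and $x_1=Q(t_1-)$. The cell lies in one half, so $w\le h\min\{t_0-a,\,b-t_1\}$. Since $Q\le x_0$ on $(a,t_0)$ and $Q\ge x_1$ on $(t_1,b)$, the cuts give

$$(t_0-a)\omega\le H_-(x_1)-H_-(x_0)\le h(\zeta+H_-(x_0)),$$

$$(b-t_1)\omega\le H_+(x_0)-H_+(x_1)\le h(\zeta+H_+(x_1)).$$

Thus $w\omega\le\delta(\zeta+\min\{H_-(x),H_+(x)\})$ for every $x\in[x_0,x_1]$. This completes the proof of (7), with the stated number of cells.

*The rounding.* Put $y=\gamma-\rho'$ and fix a side $(a,b)$. Given $x\in\mathbb R$, choose $t\in[a,b]$ with $Q\le x$ on $(a,t)$ and $Q\ge x$ on $(t,b)$. By (7), or because $G=\rho=0$ if $t$ is an endpoint,

$$\int_a^b(y-x)^+\ge\int_t^b(y-x)=H_+(x)-G(t)+\rho(t)\ge(1-\delta)H_+(x),$$

$$\int_a^b(x-y)^+\ge\int_a^t(x-y)=H_-(x)-G(t)+\rho(t)\ge(1-\delta)H_-(x).$$

A nonnegative piecewise linear convex function is a nonnegative combination of the constant 1 and functions $(\cdot-x)^+$ and $(x-\cdot)^+$, as one sees by expanding about a minimizer. By monotone convergence,

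$$(1-\delta)\int_a^b\psi(Q)\le\int_a^b\psi(y)$$

for every nonnegative convex $\psi$. Let $\alpha_1$ be $1-\delta$ times the image under $Q$ of Lebesgue measure on $(a,b)$, and let $\alpha_2$ be the image of that Lebesgue measure under $y$. Take the kernel $T$ from (BJS).

Given $U\in(a,b)$, draw $Z$ from $T(Q(U),\cdot)$. Then draw $V$ from the conditional law of a uniform point of $(a,b)$ given that its $y$-value is $Z$. Do the same on the other side, and let $J$ index the cell containing $V$.

The points $V$ and $U$ lie on the same side, which is property 1. The density of $V$ is at most $1/(1-\delta)$, which gives property 2. Finally, $E[y(V)\mid U]=Q(U)$, so

$$E[\gamma_J\mid U]-Q(U)=E[\rho'(V)\mid U].$$

By Jensen's inequality and (6), its squared norm is at most $\|\rho'\|_2^2/(1-\delta)\le\delta^2\kappa^2$. This is property 3. □

## 3 AN EXACT CHESSBOARD FORMULATION

For grids with at most $n$ cells each, consider the LP

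$$R_n(u)=\max\{\,q(L>u):\ q\text{ satisfies (3) and (4)}\,\}. \tag{8}$$

It differs from the program of Ghosh and Juneja (2006) in its grids and in allowing no tolerance in (4).

**Theorem 3.1** *There is a constant $C_\nu$, depending only on $\nu$, with the following property. Suppose (2) holds, $\Sigma$ has margin $\eta$, and*

$$\varepsilon_n=\frac{C_\nu\log^2(dm)}{\eta n^2}<1 .$$

*Then there are grids with at most $n$ cells each, the $i$th depending only on $F_i,p_i,d,\nu,m$ and $n$, such that:*

*(a) For every $\mu\in\mathcal F$ there is a chessboard $\mu'\in\mathcal F$ with $\mu'(D=z)\ge(1-\varepsilon_n)\mu(D=z)$ for all $z\in\{0,1\}^d$.*

*(b) The LP (8) is feasible, and for all exposures $e_i$ and all $u$,*

$$(1-\varepsilon_n)R(u)\le R_n(u)\le R(u).$$

**Proof of Theorem 3.1:** Let $\delta=(c_\nu\log(dm)/n)^2$ and $C_\nu=2c_\nu^2$. Then $\varepsilon_n=2\delta/\eta$, so $\delta<\eta/2$. The grids of Proposition 2.4 have at most $n$ cells, and Proposition 2.3 gives (a).

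Apply (a) to a maximizer of (1) and sum over the default patterns with $L>u$. This gives feasibility and the lower bound in (b). The upper bound holds because every feasible point of (8) defines a member of $\mathcal F$. □

Relative accuracy $\varepsilon$ therefore needs only

$$n=O_\nu\big(\log(dm)/\sqrt{\eta\varepsilon}\big)$$

cells per obligor, however rare the loss event is. A conservative estimate is $R_n(u)/(1-\varepsilon_n)$.

The method also covers every case treated by Ghosh and Juneja (2006), although without a rate. We show the dependence on the correlation matrix in the notation.

**Corollary 3.2** *Let $\Sigma$ be feasible, with no assumption on margin or higher moments. For $0<\theta<1$ put $\Sigma_\theta=(1-\theta)\Sigma+\theta I$, and use any grids admitting $(\theta^2/2)$-roundings. Then $R_n(u;\Sigma_\theta)/(1-\theta)^2$ is at least $R(u;\Sigma)$ and converges to it as $\theta\to0$.*

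**Proof:** Mixing with the independent law shows that $\Sigma_\theta$ is feasible and that $R(u;\Sigma_\theta)\ge(1-\theta)R(u;\Sigma)$. Since $\Sigma_\theta$ has margin $\theta$, Proposition 2.3 gives

$$(1-\theta)^2R(u;\Sigma)\le R_n(u;\Sigma_\theta)\le R(u;\Sigma_\theta).$$

The compactness and continuity noted in Section 1.1 give $\limsup_{\theta\to0}R(u;\Sigma_\theta)\le R(u;\Sigma)$. □

## 4 HANDLING LARGE PORTFOLIOS

Suppose the obligors form $K$ *homogeneous groups* of sizes $d_1,\dots,d_K$. Members of a group share their marginal, default threshold and exposure. Two distinct obligors in groups $k$ and $l$ have correlation $\sigma_{kl}$.

Ghosh and Juneja (2006) observe that $q$ may then be taken symmetric within groups. This leaves $\prod_k\binom{d_k+n-1}{n-1}$ variables, which is not polynomial in $d$ and $n$ jointly even for $K=1$. We obtain polynomial size by recording partial sums in a network. This device is known for discrete marginals; see Padmanabhan et al. (2021) and Altschuler and Boix-Adserà (2023).

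**Theorem 4.1** *Suppose there are $K$ homogeneous groups, (2) holds, and $\Sigma$ has margin $\eta$. For $0<\varepsilon<1$ there is an explicit LP with at most $(dm/(\eta\varepsilon))^{O_\nu(K)}$ variables and constraints whose value $W$ satisfies*

$$(1-\varepsilon)R(u)\le W\le R(u)/(1-\varepsilon).$$

**Proof:** Put $\delta=\eta\varepsilon/2$ and use the grids of Proposition 2.4. They agree within each group, so we index cells and exposures by group. Let

$$\xi=\delta\kappa,\qquad M=(4m^\nu/\xi^2)^{1/(\nu-2)}.$$

Obtain $\hat\gamma_{kj}$ by clipping $\gamma_{kj}$ to $[-M,M]$ and rounding toward zero to a multiple of $\xi/2$. Under the weights $w_{kj}$, Jensen's inequality gives $E[\gamma^2;|\gamma|>M]\le m^\nu M^{2-\nu}=\xi^2/4$. Hence $\|\hat\gamma-\gamma\|_2\le\xi$ and $\|\hat\gamma\|_2\le\|\gamma\|_2\le1$. For any $q$ satisfying (3), replacing $\gamma$ by $\hat\gamma$ therefore changes the left side of (4) by at most $2\xi$.

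For group $k$, form a network with layers $t=0,\dots,d_k$. Its nodes are $(t,s,c)$, where $s$ is a multiple of $\xi/2$ with $|s|\le tM$ and $c\in\{0,\dots,t\}$. For $t<d_k$ and each cell $j$ there is an arc labeled $j$,

$$(t,s,c)\longrightarrow\big(t+1,\ s+\hat\gamma_{kj},\ c+\mathbf 1\{B_{kj}\subseteq(0,p_k]\}\big).$$

The variables are a nonnegative unit flow from $(0,0,0)$ to the last layer of each network, and a probability vector $\pi$ on $K$-tuples $(s_k,c_k)_{k\le K}$ of last-layer nodes. The $k$th marginal of $\pi$ must equal the arrival distribution of the $k$th flow. The total flow on the arcs labeled $j$ in network $k$ must equal $d_kw_{kj}$. We also require

$$\Big|\frac{E_\pi s_ks_l}{d_kd_l}-\sigma_{kl}\Big|\le2\xi\quad(k\ne l),$$

$$\Big|\frac{E_\pi s_k^2-d_k\sum_jw_{kj}\hat\gamma_{kj}^2}{d_k(d_k-1)}-\sigma_{kk}\Big|\le2\xi\quad(d_k\ge2).$$

The objective is to maximize $\pi(\sum_ke_kc_k>u)$. A layer has at most $N=(d+1)(4dM/\xi+1)$ nodes. The LP thus has $O(dnN+N^K+K^2)$ variables and constraints, which is within the stated bound.

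Any $q$ feasible for (8) gives a feasible point with the same objective, by reading the cell indices of each group as a path. Proposition 2.3 then gives $W\ge(1-\varepsilon)R(u)$.

Conversely, take an optimal point and decompose each flow into paths. Draw last-layer nodes from $\pi$, and then a path in each network conditionally on its last node. Assign the labels of each path to the members of its group in uniformly random order. The resulting law satisfies (3), and the two fractions above are its values of $E[\hat\gamma\hat\gamma]$ for distinct obligors. It therefore defines a chessboard $\mu_1$ with $\mu_1(L>u)=W$ and correlations $\Sigma_{ii'}+\Delta_{ii'}$, where $|\Delta_{ii'}|\le4\xi$.

Let $\mu^+$ be as in Proposition 2.3. By Lemma 2.1 there is $\mu_2$ with correlations $-(1-\varepsilon/2)\Delta_{ii'}/\delta$. The mixture

$$(1-\varepsilon/2)\mu_1+(\varepsilon/2)(1-\eta)\mu^++\delta\mu_2$$

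belongs to $\mathcal F$. Hence $R(u)\ge(1-\varepsilon/2)W$. □

## 5 OTHER RISK MEASURES

Part (a) of Theorem 3.1 controls the entire law of the defaults. Under its hypotheses, the worst-case expectation of any nonnegative function of $D$ is computed with relative error at most $\varepsilon_n$. This includes the expected excess loss $E(L-u)^+$.

The tail value-at-risk at tail probability $\alpha$ is

$$\frac1\alpha\max\Big\{\sum_z\pi(z)L(z):\ 0\le\pi(z)\le\mu(D=z),\ \sum_z\pi(z)\le\alpha\Big\}.$$

Maximizing it over the chessboards in $\mathcal F$ is one LP in $(q,\pi)$. If $\pi$ is admissible for $\mu$, then $(1-\varepsilon_n)\pi$ is admissible for $\mu'$. The relative error is again at most $\varepsilon_n$, uniformly in $\alpha$.

For the expected shortfall $E[L-u\mid L>u]$, Ghosh and Juneja (2006) bound the numerator and denominator separately. Suppose that $P_{\min}=\min_{\mathcal F}\mu(L>u)>0$. We can then maximize the ratio itself subject to (3) and (4), which is a linear-fractional program. Part (a), applied to the event $L\le u$, gives

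$$\mu'(L>u)\le(1-\varepsilon_n)\mu(L>u)+\varepsilon_n.$$

The numerator under $\mu'$ is at least $1-\varepsilon_n$ times that under $\mu$. The relative error of the maximal ratio is therefore at most $\varepsilon_n/P_{\min}$.

## 6 EXTREMAL EXAMPLES

We test Theorem 3.1 on two portfolios whose worst case can be found exactly. Both have uniform marginals, $p_i=1/2$ and $e_i=1$, so $m$ is an absolute constant. The first shows that the factor $\log^2d$ is needed.

**Theorem 6.1** *Let $d>512$ and $u=d-1$. For any grids with at most $n$ cells each, there is a common correlation $r\in(0,1/16]$ for which*

$$\frac{R(u)-R_n(u)}{R(u)}\ge\min\Big\{\frac12,\ \frac{\log^2(d/512)}{324\,n^2}\Big\}.$$

These matrices have margin $15/16$, by mixing the independent and comonotone laws. The LP (8) is feasible for them, by mixing the independent law with the two-cell chessboard in which all $D_i$ are equal, whose correlation is $3/4$.

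The proof uses a theorem of Wang and Wang (2011). If a law has a monotone density on $[a,b]$ and its mean is at least $(b-a)/N$ from both endpoints, then there are $N$ random variables with this law and a constant sum.

**Proof:** Rescale so that $X_i=U_i-1/2$. Let $\bar X$ be the average of the $X_i$, and let $A$ be the event that all obligors default. For $\alpha\in[d^{-1/3},1/4]$ define $r$ by

$$r+(1-r)/d=3\alpha^3/(1-\alpha).$$

Then $r\in(0,1/16]$, and under every law in $\mathcal F$ the variance of $\bar X$ is $\tau^2=\alpha^3/(4(1-\alpha))$.

*The exact value is $R(u)=\alpha$.* If $P(A)=a$, the Cauchy–Schwarz inequality gives

$$E[-\bar X\mathbf 1_A]\le\tau\sqrt{a(1-a)}. \tag{9}$$

The left side is at least $a^2/2$, so $a\le\alpha$.

To attain this value, with probability $\alpha$ let all coordinates be uniform on $(-\alpha,0)$ with constant sum. Otherwise put $f=1/(2(1-\alpha))$ and draw $N\in\{\lfloor df\rfloor,\lceil df\rceil\}$ with mean $df$. Let $d-N$ coordinates be uniform on $(-1/2,-\alpha)$ with constant sum. Let the other $N$ have constant sum and the affine density on $(0,1/2)$ with mean

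$$\frac14-\frac{(N-df)(1+\alpha)}{2N}.$$

Here $N\ge8$ and $d-N\ge2$. The mean therefore lies in $[1/6,1/3]$, so the density exists and the theorem of Wang and Wang applies. The total of the $d$ coordinates does not depend on $N$. Finally, permute the coordinates at random.

Each marginal has density 1 on $(-1/2,0)$. On $(0,1/2)$ it has an affine density with mass $1/2$ and conditional mean $1/4$, so it is uniform there too. The average $\bar X$ equals $-\alpha/2$ with probability $\alpha$ and is constant otherwise, so its variance is $\tau^2$. By exchangeability every correlation is $r$, and $P(A)=\alpha$.

*The chessboard value.* Let $\psi_i$ be the piecewise linear interpolant of $s^2/2$ on $[0,1/2]$, with knots at those $s$ for which $1/2-s$ is in the $i$th grid. Let $\psi$ be the average of the $\psi_i$. For a chessboard with $P(A)=a$,

$$E[-X_i\mathbf 1_A]=\sum_jP(J_i=j,A)\,|\gamma_{ij}|\ge\psi_i(a),$$

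since the sum is smallest when the cells nearest the threshold are filled first. By (9),

$$\Psi(a)\le\tau,\qquad\text{where }\Psi(s)=\psi(s)/\sqrt{s(1-s)}\text{ and }\Psi(0)=0. \tag{10}$$

The function $\Psi$ is strictly increasing, because $\psi(s)/s$ is positive and nondecreasing.

Between consecutive knots $s_-$ and $s_+$ we have $2\psi_i(s)-s^2=(s-s_-)(s_+-s)$. Add the knots $d^{-1/3}$ and $1/8$, which can only lower this difference. For $\ell=\log(s_+/s_-)$,

$$\int_{s_-}^{s_+}\frac{(s-s_-)(s_+-s)}{s^3}\,ds=\sinh\ell-\ell\ge\frac{\ell^3}6 .$$

There are at most $n$ such intervals in $[d^{-1/3},1/8]$, and their values of $\ell$ sum to $\Lambda=\frac13\log(d/512)$. Convexity of $\ell^3$ and averaging over $i$ give

$$\frac1\Lambda\int_{d^{-1/3}}^{1/8}\Big(\frac{2\psi(s)}{s^2}-1\Big)\frac{ds}s\ge\frac{\Lambda^2}{6n^2}.$$

So some $s$ in this range has $\psi(s)\ge(1+x)s^2/2$, where $x=\min\{3,\Lambda^2/(6n^2)\}$.

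Choose $\alpha=s\sqrt{1+x}\in[d^{-1/3},1/4]$. Then

$$\Psi(s)\ge\frac{\alpha^2}{2\sqrt{\alpha(1-\alpha)}}=\tau,$$

and (10) forces $R_n(u)\le s$. The relative error is at least $1-(1+x)^{-1/2}$, which is at least $x/6$ for $0\le x\le3$. □

The second example allows the grids to depend on all the data.

**Proposition 6.2** *Let $d=2$ and $u=0$, with correlation $1-\eta$, where $0<\eta\le3/16$. This matrix has margin $\eta$. On any grids with at most $n$ cells each, (8) is infeasible if $\eta<n^{-2}$. Whenever it is feasible, $R(0)-R_n(0)\ge1/(18n^2)$.*

**Proof:** The comonotone law gives the margin. The correlation constraint reads $E(U_1-U_2)^2=\eta/6$. The events $\{D=(1,0)\}$ and $\{D=(0,1)\}$ have a common probability $a$, and $P(L>0)=1/2+a$.

The integral of $|U_1-U_2|$ over either event is at least $a^2$, so that of $(U_1-U_2)^2$ is at least $a^3$. Thus $a\le a_*=(\eta/12)^{1/3}\le1/4$. Equality holds when $U_2$ is obtained from $U_1$ by exchanging, through translations, the two intervals of length $a_*$ adjacent to $1/2$.

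For a chessboard, $E[(U_1-U_2)^2\mid J]\ge(w_{1J_1}^2+w_{2J_2}^2)/12$. For any event $S$ determined by $J$,

$$E[w_{iJ_i}^2;S]\ge\sum_jP(J_i=j,S)^3\ge P(S)^3/n^2 .$$

Taking $S$ to be the whole space gives $\eta\ge n^{-2}$. Taking $S=\{D_1=D_2\}$ gives

$$12a^3+(1-2a)^3/n^2\le12a_*^3.$$

Since $1-2a\ge1/2$ and $a_*^3-a^3\le\frac3{16}(a_*-a)$, we get $a_*-a\ge1/(18n^2)$. □

For equal cells, the limit $1-n^{-2}$ on chessboard correlations goes back to Ghosh and Henderson (2002). Since Theorem 3.1 guarantees feasibility whenever $\varepsilon_n<1$, Proposition 6.2 shows that its factor $1/\eta$ cannot be replaced by $o(1/\eta)$. The two examples establish the dependence on $d$ and on $\eta$ separately. We do not claim that one family attains both at once.
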